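# The Approximability of Parallel Imaging at Fractional Speedups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen and Tardos gave a constant factor approximation for Parallel Imaging at speedup two, where the image folds into two identical strips. We show that their guarantee depends on the strips being identical. At a non-integer speedup the last strip is a copy of only part of the others. We study this case with labels $0,\dots,L$, truncation parameter $M\le L$, arbitrary nonnegative edge weights and, as in their work, no edges between strips.

For speedups strictly between one and two, the best approximation factor is $\Theta(\min\{\gamma,M,L/M\})$ under the Unique Games Conjecture, where $\gamma$ bounds the ratio of the coefficients of two superimposed pixels. This can be as large as $\Theta(\sqrt L)$, although speedups one and two both admit constant factors. For every fixed non-integer speedup above two, a factor $\Omega(M)$ is NP-hard and $O(M)$ is achievable. At speedup two, if the strips have unrelated weights and $M$ divides $L$, the threshold under the conjecture is exactly $L/M$. The lower bounds hold on the 8-neighbor pixel grid with some edges of weight zero. The matching algorithms use graph cuts and randomized rounding.

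## 1 Introduction

In this paper we ask how far the constant factor approximation of Nguyen and Tardos [14] for Parallel Imaging can be extended. The problem comes from Magnetic Resonance Imaging (MRI). A scan accelerated by a factor $R$ folds the image to $1/R$ of its width, and each receiver sees a positive combination of the pixels that land on top of each other. Following Raj, Singh and Zabih [17], one unfolds the image by minimizing a least squares term plus a penalty for neighboring pixels with different intensities.

For the truncated linear penalty, constant factors are known at $R=1$ [6] and at $R=2$ [14]. Scanners are not restricted to integer speedups [16], and one might expect $R=1.5$ to be no harder than $R=2$. We show that it can be much harder, and we determine the approximability at every fractional speedup up to a constant factor.

**The Parallel Imaging Problem.** The labels are $0,1,\dots,L$. Their distance is $d(a,b)=\min(M,|a-b|)$ for an integer $1\le M\le L$, so $M=L$ gives the linear metric. For vectors, $d$ is summed over the coordinates. At an integer speedup $r$, the image consists of $r$ copies of a graph $G=(V,E)$ with weights $w_e\ge 0$, and each node receives a vector of $r$ labels. Running times are polynomial in $L$ and the input size.

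For $r=2$, Nguyen and Tardos solve the linear metric exactly and give a $(9+\epsilon)$-approximation for every $M$. For any fixed integer $r$, the problem is a case of Metric Labeling on vectors, and so it has an $O(\log L)$-approximation [10, 5].

**Our problem: fractional speedups.** Let $R>1$ be a fixed rational number that is not an integer, and let $r=\lfloor R\rfloor$. An image of width $RW$ folds into $r$ strips of width $W$ and one narrower strip. We model these as $r$ copies of $G$ and one copy of an induced subgraph $G[U]$, all with the same weights. We call $U$ the *overlap*.

A labeling $f$ gives every node $v$ a vector $x(v)$ of $r$ labels, and gives every $v\in U$ one more label $y(v)$. Write $f(v)$ for the vector of all labels at $v$. The goal is to minimize

$$\sum_{v\in V}A_v(f(v))+\sum_{uv\in E}w_{uv}\,d(x(u),x(v))+\sum_{uv\in E(U)}w_{uv}\,d(y(u),y(v)).$$

Here $A_v(f(v))=\sum_j(h_{jv}\cdot f(v)-o_j(v))^2$, where receiver $j$ has a positive coefficient vector $h_{jv}$ and an observation $o_j(v)$. The first sum is the assignment cost, and the rest is the separation cost. For $r=1$ and $\gamma\ge1$, an instance has *coefficient ratio at most $\gamma$* if, for every receiver and every node of $U$, the coefficient of $x$ is at most $\gamma$ times that of $y$.

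Our algorithms work for all $G$ and $U$. Our lower bounds for fractional speedups hold for *masked images*. In these, $G$ is a grid of width $W$ with 8 neighbors per pixel, $U$ consists of its first $(R-r)W$ columns, every weight is 0 or 1, and there is one receiver.

**Our results.** We write UGC for the Unique Games Conjecture [8].

- For $1<R<2$, there is a randomized $O(\min\{\gamma,M,L/M\})$-approximation, and under UGC this is optimal up to a constant factor (Theorems 2 and 4). For $\gamma=M=\sqrt L$ the factor is $\Theta(\sqrt L)$.
- For non-integer $R>2$ and unrestricted positive coefficients, a factor $\Omega(M)$ is NP-hard, and there is a randomized $O(M)$-approximation (Theorems 1 and 4). For the linear metric this is $\Theta(L)$, against $O(\log L)$ at the neighboring integers.
- For $R=2$, suppose that the two copies of an edge may have weights that differ by a factor $\kappa$. Under UGC the best factor is $\Theta(\min\{\kappa,L/M\})$. With unrestricted weights and $M$ dividing $L$, it is exactly $L/M$, so the optimal algorithm ignores the truncation and solves the linear metric (Theorem 3).

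**Note.** As in [14], we omit the edges between different strips. The lower bounds remain valid if those edges are allowed, since we can give them weight zero.

The lower bounds are worst case statements. They use rank one observations and diagonal edges, and we claim no hardness for well-conditioned observations or for 4-neighbor grids.

Nonuniform weights are also necessary for Theorem 2. On a grid with equal weights and an overlap of at least two columns, repeated reflection extends $y$ to the whole strip and multiplies its separation cost by $O(1/(R-1))$. Giving the new pixels coefficient zero and applying [14] then yields an $O(1/(R-1))$-approximation.

**Related works.** Metric Labeling was introduced by Kleinberg and Tardos [10]. For the truncated linear metric, Gupta and Tardos [6] obtained a factor 4, and Chekuri et al. [2] improved it to $2+\sqrt2$. For general metrics, Chuzhoy and Naor [3] proved superconstant hardness. Hardness logarithmic in the number of labels follows under UGC from [7, 12]. Since Metric Labeling has a logarithmic approximation, these results cannot give factors polynomial in $L$. Energy minimization with arbitrary pairwise terms is much harder [11], but such terms are not available in our model. We know of no earlier approximation bounds for fractional speedups.

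Our main lower bound has two parts: a small example on which the linear programming relaxation fails, and a conversion of this example into hardness. The conversion is a known method, due to Manokaran et al. [12] and Ene, Vondrák and Wu [4], building on [9]. We include a proof of the case we need. Our algorithm uses the correlated sampling of [10], the quantile rounding of [2], and the reversal of the second strip from [14].

**Organization.** Section 2 shows how to draw an arbitrary graph as a masked image. Section 3 treats speedups above two. Section 4 proves the main lower bound and the result on unequal weights. Section 5 gives the matching algorithm.

## 2 From Graphs to Images

It is convenient to build hard instances on general graphs with exact constraints. A *skeleton* is a multigraph with unit weights, no loops or isolated nodes, and an overlap $U$. An edge of integer weight stands for that many parallel edges. Each node is either *free* or carries one solvable equation $h\cdot f(v)=o$, with positive integer coefficients. The *value* of the skeleton is the least separation cost of a labeling that satisfies all the equations.

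**The drawing.** Let $n_v$ be the degree of $v$, and let $N=\sum_v n_v$. Take a grid with $N$ rows, and reserve $n_v$ consecutive rows for $v$, one for each incident edge. Choose $W=O(N^2)$ so that the overlap has an integer number of columns, at least $N^2+N$, and at least $N$ columns lie outside it. The first $N^2$ columns form a switching area.

Represent $v$ by an $n_v\times n_v$ square in its own rows, to the right of the switching area. Place the square inside the overlap if $v\in U$, and outside it otherwise. Its horizontal and vertical edges have weight 1, and each of its pixels carries the equation of $v$, if there is one.

From the leftmost pixel in each row of each square, run a wire of unit weight edges to column 1. Between two consecutive columns of the switching area, wires in adjacent rows can exchange places along the two diagonals. Fewer than $N^2$ exchanges bring the two wires of every skeleton edge to adjacent rows. Join them there by a vertical edge of weight 1 in column 1. All other edges have weight 0, and all pixels outside the squares are free.

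**Separation cost.** Each skeleton edge is now a path, and these paths are disjoint. Given labels at the ends of a path, its least cost equals the cost of the skeleton edge. Indeed, the triangle inequality gives one direction, since a path with both ends in the overlap lies entirely in it. For the other direction, change the labels only once along the path. If at most one end is in the overlap, keep $y$ constant wherever it is defined. So every labeling of the skeleton gives a labeling of the grid with the same cost.

Conversely, take a labeling of the grid that satisfies the equations. In the square of $v$, choose a uniformly random column, and give $v$ the label of its top pixel. Connect the leftmost pixel of each row to this pixel by moving along the row and then up the column. These $n_v$ routes use each horizontal edge at most once. They use a vertical edge only with probability $1/n_v$, and then at most $n_v$ times. By the triangle inequality, the expected cost of the skeleton labeling is at most the cost of the grid labeling.

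**Assignment cost.** Multiply each equation by a large integer and use it as the observation at its pixel. A violation then costs more than any labeling that satisfies all the equations. At a free pixel, use observation 0 and equal positive coefficients, small enough that all free pixels together contribute at most a prescribed $\omega>0$.

We have proved the following.

**Lemma 1.** *Fix a rational non-integer $R>1$ and $\omega>0$. From a skeleton of value $Q$ one can construct in polynomial time a masked image with optimum in $[Q,Q+\omega]$. Every coefficient vector is a positive multiple of one in the skeleton or of the all-ones vector.* □

The proof also works at speedup two, with $U=V$, when each skeleton edge has a separate weight from $\{1,\kappa\}$ in each strip. Each path inherits the weights of its edge, and the edges of the squares get weight $\kappa$ in both strips.

## 3 Fractional Speedups above Two are Hard

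An edge that leaves the overlap compares $x$ but not $y$. Thus several nodes of $U$ can be tied to the same $x$ while holding very different values of $y$. Each of them can then use its $y$ to display a magnified linear function of $x$. When $x$ has two coordinates, this is enough to encode satisfiability.

**Boolean equations.** Consider systems of equations $b_1+b_2=b_3$ over the integers, in which each $b_i$ is a 0/1 variable or the constant 1. There is a $\delta>0$ for which it is NP-hard to distinguish satisfiable systems from those in which every assignment violates at least a $\delta$ fraction of the equations.

To see this, start from the gap version of 3SAT [1]. Replace a clause $l_1\vee l_2\vee l_3$ by

$$t_i+s_i=l_i\quad(i=1,2,3),\qquad t_1+t_2=t,\qquad t+t_3=1,$$

with new variables $t_i,s_i,t$. If $l_i$ is the negation of $b$, treat it as another new variable and add $l_i+b=1$. These at most eight equations can be satisfied exactly when the clause is true.

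**The construction.** Let $L\ge3$, and first let $r=2$. For each Boolean equation, create a free center outside $U$ and three ports in $U$. The ports carry the equations

$$L(x_1+x_2)+y=3L,\qquad L(x_1+2x_2)+y=4L,\qquad L(2x_1+3x_2)+y=6L.$$

Each of these forces $y\in\{0,L\}$. We say that the node *shows* the bit $1-y/L$. The three ports therefore show

$$x_1+x_2-2,\qquad x_1+2x_2-3,\qquad 2x_1+3x_2-5.$$

If they have the same $x$, the first two bits add up to the third. The choices $x=(1,1),(3,0),(0,2)$ produce all three solutions $(0,0,0),(1,0,1),(0,1,1)$.

For each variable, create a node in $U$ with the equation of the first port. For the constant 1, create a node in $U$ with the equation $x_1+x_2+y=0$, which shows 1. Join each port to its center with weight $M$, and to the node of its variable or constant with weight 1. If $r>2$, give the remaining coordinates the coefficient $7L$ in every node equation, which forces them to be zero.

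**The analysis.** Let $m$ be the number of Boolean equations. Given a satisfying assignment, give each center and its ports the appropriate common $x$. Give a variable $x=(1,1)$ if it is 0, and $x=(3,0)$ if it is 1. The edges at the centers cost nothing. On every other edge $y$ agrees and $x$ costs at most 5. The value is at most $15m$.

Conversely, read an assignment from the bits shown by the variable nodes. Consider a Boolean equation that it violates. Either some port differs from its center in $x$, or some port differs from its variable or constant node by $L$ in $y$. In both cases the edges of this equation cost at least $M$. In the unsatisfiable case of the gap problem, the value is therefore at least $\delta mM$.

Applying Lemma 1 gives the following. Here and below, a hardness factor less than 1 is a vacuous claim.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for every rational non-integer $R>2$ and all $L\ge3$ and $1\le M\le L$, it is NP-hard to approximate Parallel Imaging at speedup $R$ within $cM$, even on masked images.* □

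## 4 Hardness below Two via Unique Games

For $R<2$ there is only one coordinate to magnify, and the linear metric can still be solved exactly. Hardness must therefore come from the truncation. We build a test that charges heavily for keeping a label, charges little for increasing it by one step, and charges only a truncated penalty for returning from the top to the bottom. A long cycle through the labels is then cheap on average, while standing still is expensive.

### Cycles of labels

Fix a finite set $\Sigma$, a function $\psi:\Sigma^2\to\mathbb R_{\ge0}$, an integer $K\ge2$, and elements $\lambda_i\in\Sigma$ for $i\in\mathbb Z_K$. Put

$$c=\frac1K\sum_{i\in\mathbb Z_K}\psi(\lambda_i,\lambda_{i+1}),\qquad s=\min_{a\in\Sigma}\psi(a,a).$$

A *system* consists of nodes to be labeled from $\Sigma$, a multiset of $m$ *tests*, and a multiset of *links*. A test is an ordered pair of nodes, and it costs $\psi$ of their labels. A link is a pair of nodes, and it costs 1 if it is *cut*, that is, if their labels differ.

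**Lemma 2.** *Assume UGC. For every $\eta>0$ it is NP-hard to distinguish the following two cases.*

*(a) Some labeling pays $cm$ for the tests and cuts at most $\eta m$ links.*

*(b) Every labeling has total cost at least $(s-\eta)m$.*

We first state the two tools used in the proof. A unique game is a bipartite graph with a permutation $\pi_{pq}$ of $[n]$ on each edge $pq$. An assignment $\sigma$ satisfies this edge if $\sigma(q)=\pi_{pq}(\sigma(p))$. UGC says that for every $\delta>0$ there is an $n$ for which it is NP-hard to distinguish games where a $1-\delta$ fraction of the edges can be satisfied from games where at most a $\delta$ fraction can. The left vertices $p$ may be assumed to have equal degrees; see [9]. A proof of UGC has recently been announced [15]. We keep it as an explicit hypothesis.

The second tool is the Majority is Stablest theorem for product spaces [13, Theorem 4.4]. Let $z$ be uniform in $\mathbb Z_K^n$, and obtain $z'$ by resampling each coordinate independently with probability $\epsilon$.

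> For all $K$, $0<\epsilon<1$ and $\zeta>0$ there are $k$ and $\tau>0$ with the following property. If $g:\mathbb Z_K^n\to[0,1]$ has mean $\mu$, and its low-degree influences satisfy $\mathrm{Inf}_i^{\le k}(g)\le\tau$ for all $i$, then
> $$\mathbb E[g(z)g(z')]\le\Pr[Z\le t,\ Z'\le t]+\zeta.$$
> Here $Z,Z'$ are standard Gaussians with correlation $1-\epsilon$, and $\Pr[Z\le t]=\mu$.

We also use the standard facts that $\mathrm{Inf}_i^{\le k}$ is convex in $g$, and that for $[0,1]$-valued $g$ these influences are at most 1 each and sum to at most $k$.

*Proof of Lemma 2.* We may assume that $\eta<1$ is rational and that $|\Sigma|\ge2$.

**Parameters.** Choose $0<\theta<1/3$ with $3\theta s\le\eta$. For $\mu\in[1/|\Sigma|,1-\theta]$, the threshold $t$ lies in a fixed interval $[-t_0,t_0]$. Write $Z'=(1-\epsilon)Z+\sqrt{2\epsilon-\epsilon^2}\,Z''$, with $Z''$ an independent standard Gaussian. If $t-\sqrt\epsilon\le Z\le t$ and $Z''>t_0+1$, then $Z'>t$. Hence, for some $b>0$ independent of $\epsilon$ and $\mu$,

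$$\Pr[Z\le t<Z']\ge b\sqrt\epsilon. \tag{1}$$

Take an integer $B$, put $\epsilon=\eta/(2B)$, and make $B$ so large that $Bb\sqrt\epsilon\ge2s$. Put $\zeta=\min\{\theta,b\sqrt\epsilon/2\}$, and obtain $k,\tau$ from the theorem. Finally, choose

$$\delta<\min\left\{\frac{\eta}{4B},\ \frac{\zeta\tau^2}{4k|\Sigma|}\right\}.$$

**The system.** The nodes are the pairs $(q,z)$, where $q$ is a right vertex of the game and $z\in\mathbb Z_K^n$. Choose a uniform left vertex $p$, two independent uniform neighbors $q,q'$, and $z,z'$ as above. Let $z^{pq}$ be the vector whose coordinate $\pi_{pq}(i)$ equals $z_i$.

- The random test goes from $(q,z^{pq})$ to $(q,z^{pq}+(1,\dots,1))$.
- The random link joins $(q,z^{pq})$ and $(q',(z')^{pq'})$.

All the probabilities have a polynomially bounded common denominator $m$. We can therefore realize these distributions by $m$ tests and $Bm$ links. Links that are loops cost nothing and may be dropped afterwards.

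**Completeness.** Suppose that $\sigma$ satisfies a $1-\delta$ fraction of the edges. Label $(q,z)$ by $\lambda_i$, where $i=z_{\sigma(q)}$. The average test costs exactly $c$. A link can be cut only if one of its two game edges is unsatisfied or coordinate $\sigma(p)$ is resampled. So at most $(2\delta+\epsilon)Bm\le\eta m$ links are cut.

**Soundness.** Suppose that at most a $\delta$ fraction of the edges can be satisfied, and let $F$ be any labeling. For $a\in\Sigma$, define

$$g_{p,a}(z)=\Pr_q[F(q,z^{pq})=a].$$

Call $p$ *influential* if $\mathrm{Inf}_i^{\le k}(g_{p,a})>\tau$ for some $a$ and $i$.

We claim that at most a $\zeta$ fraction of the left vertices are influential. Assign to each influential $p$ such a coordinate $i$. For each $q$, list the coordinates that have low-degree influence at least $\tau/2$ on one of the indicators of $F(q,\cdot)=a$. There are at most $2k|\Sigma|/\tau$ of them. Assign to $q$ a random member of its list, if the list is nonempty. By convexity, $\pi_{pq}(i)$ is on the list for at least a $\tau/2$ fraction of the neighbors of $p$. Thus an expected fraction at least $\tau^2/(4k|\Sigma|)$ of the edges at $p$ is satisfied. The claim follows from the choice of $\delta$.

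Now condition on a vertex $p$ that is not influential. Choose $a$ maximizing $\mu=\mathbb E\,g_{p,a}$, so that $\mu\ge1/|\Sigma|$.

If $\mu>1-\theta$, both ends of the random test have label $a$ with probability at least $1-2\theta$. The expected test cost is then at least $(1-2\theta)s$.

Otherwise, by Majority is Stablest and (1), the random link is cut with probability at least

$$\mu-\mathbb E[g_{p,a}(z)g_{p,a}(z')]\ge b\sqrt\epsilon-\zeta\ge s/B.$$

Averaging over $p$, the total cost is at least $(1-\zeta)(1-2\theta)sm\ge(s-\eta)m$. □

### Our test and its analysis

Let $r=1$, $K=\lfloor L/M\rfloor\ge2$ and $D=\lceil M/\gamma\rceil\le M$. We turn a system into a skeleton. Its nodes become free nodes outside $U$, so $\Sigma=\{0,\dots,L\}$. A link becomes an edge of weight 1, which costs between 1 and $M$ when it is cut.

A test from $u$ to $u'$ becomes a path $u,v,v',u'$ through two new nodes of $U$. Its three edges have weights $M,1,M$. The new nodes carry the equations

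$$v:\ Mx+Dy=(K-1)DM,\qquad v':\ Mx+Dy=KDM.$$

The coefficient ratio is $M/D\le\gamma$. Let $\psi(a,a')$ be the least cost of this path when its ends have labels $a$ and $a'$.

**Standing still.** Suppose that $x(u)=x(u')$. If $x$ changes along an outer edge, that edge costs at least $M$. Otherwise $x(v)=x(v')$, the equations give $y(v')-y(v)=M$, and the middle edge costs $M$. Thus $s\ge M$.

**Going around the cycle.** Let $\lambda_i=iD$ for $0\le i<K$. When the ends have labels $\lambda_i$ and $\lambda_j$, set

$$f(v)=(iD,(K-1-i)M),\qquad f(v')=(jD,(K-j)M).$$

These labels are in range and satisfy the equations. The outer edges leave the overlap and have equal $x$ at their ends, so they cost nothing. If $j=i+1$, the two values of $y$ agree, and the middle edge costs $D$. If $i=K-1$ and $j=0$, it costs at most $(K-1)D+M$. Thus $c\le2D+M/K$.

By Lemma 2, it is hard to distinguish skeletons of value at most $(2D+M/K+\eta M)m$ from skeletons of value at least $(M-\eta)m$. We apply Lemma 1 with $\omega=\eta$, and take $\eta$ small. Since $D/M\le1/\gamma+1/M$ and $1/K\le2M/L$, we obtain our main lower bound.

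**Theorem 2.** *Assume UGC. Fix a rational $1<R<2$, integers $1\le M\le L$, and $\gamma\ge1$. On masked images with coefficient ratio at most $\gamma$, it is NP-hard to approximate Parallel Imaging at speedup $R$ within any factor less than*

$$\left(\frac{2\lceil M/\gamma\rceil}{M}+\frac1{\lfloor L/M\rfloor}\right)^{-1}.$$

*This quantity is at least $\frac16\min\{\gamma,M,L/M\}$.* □

For $K=1$ the statement is vacuous. When $L/M\to\infty$ and $L/M=o(\min\{\gamma,M\})$, the bound is $(1-o(1))L/M$. The next observation shows that even the leading constant is then correct.

**Ignoring the truncation.** The minimum cut construction of [14, Section 3] reverses the label order in the second strip, and represents each edge of each strip separately. It does not use that the strips have the same nodes or weights. It therefore solves the linear metric exactly for $1<R<2$, and also for $R=2$ with unequal weights. Since

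$$d(a,b)\le|a-b|\le\frac LM\,d(a,b), \tag{2}$$

its output is an $L/M$-approximation for the truncated metric.

### Unequal weights at speedup two

Now let $U=V$ and $r=1$. Give each edge a pair of weights, one for $x$ and one for $y$, each at most $\kappa$ times the other. Replacing both by their minimum and applying [14, Theorem 4] gives a $(9+\epsilon)\kappa$-approximation.

For the lower bound, again let $K=\lfloor L/M\rfloor\ge2$. Every node of the system carries the equation $x+y=(K-1)M$, and $\Sigma$ is its set of solutions. Links have weights $(1,1)$, so a cut link costs between 1 and $2M$. A test is a path $u,v,u'$, where the new node $v$ carries $x+y=KM$. The edge $uv$ has weights $(1,\kappa)$, and $vu'$ has weights $(\kappa,1)$.

If $f(u)=f(u')$, the path costs $(\kappa+1)\,d(f(u),f(v))$. The coordinate sums at $u$ and $v$ differ by $M$, so $s\ge(\kappa+1)M$.

Let $\lambda_i=(iM,(K-1-i)M)$ for $0\le i<K$. When $f(u)=\lambda_i$ and $f(u')$ is the next label of the cycle, put $f(v)=((i+1)M,(K-1-i)M)$. The first edge costs $M$. The second costs $M$ if $i<K-1$, and at most $(\kappa+1)M$ if $i=K-1$. Hence $c\le2M+\kappa M/K$.

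Lemma 2, the remark after Lemma 1, and (2) now give the following.

**Theorem 3.** *Fix $1\le M\le L$ and a rational $\kappa\ge1$, and let $K=\lfloor L/M\rfloor$. Parallel Imaging at speedup two, with weights differing by a factor at most $\kappa$ between the strips, can be approximated within $\min\{(9+\epsilon)\kappa,L/M\}$. Under UGC it is NP-hard to approximate within any factor less than*

$$\frac{(\kappa+1)K}{\kappa+2K},$$

*which is at least $\frac16\min\{\kappa,L/M\}$. This holds on 8-neighbor grids with weights in $\{0,1,\kappa\}$ and one receiver that observes a multiple of $x+y$ at each pixel. In particular, under UGC the threshold for unrestricted weights is exactly $L/M$ whenever $M$ divides $L$.* □

## 5 Matching Approximation via Linear Programming

It remains to show that the dependence on $\gamma$ and $M$ in Theorems 1 and 2 is optimal. We use the relaxation of [2]. It has a distribution $\mu_v$ on the label vectors of each node $v$, and a coupling of $\mu_u$ and $\mu_v$ for each edge $uv$. It minimizes

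$$\sum_v\mathbb E_{\mu_v}A_v+\sum_e w_e\ell_e,$$

where $\ell_e$ is the expected distance under the coupling, counting $y$ only for edges inside $U$. For fixed $r$ this is a linear program of polynomial size, and its value is at most the optimum.

The difficulty is that nodes outside $U$ know nothing about $y$. We therefore choose $x$ without looking at $y$, and then fit $y$ to it.

### The rounding

We use three standard facts.

1. Given distributions on a common finite set, the procedure of [10] draws one sample from each, so that any two samples differ with probability at most twice the total variation distance of their distributions. We call this *correlated sampling*.
2. For uniform $t\in(0,1)$, the $t$-quantiles of two real distributions form a coupling with the least expected absolute difference.
3. The $t$-quantile of one distribution and the $(1-t)$-quantile of another form a coupling with the least expected product.

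Set $D=\lceil M/\gamma\rceil$ if $r=1$, and $D=1$ if $r\ge2$. For $r=1$, partition the integers into *blocks* of $D$ consecutive values, with a uniformly random offset. For $r\ge2$, each vector $x$ is its own block. Independently, partition the integers into *intervals* of $2M$ consecutive values, again with a uniformly random offset. For an interval $J$, let $J^+$ be the union of $J$ and its two neighbors.

> **Step 1.** By correlated sampling, choose for every $v$ a block $I_v$, distributed as the block of $x$ under $\mu_v$.
>
> **Step 2.** For each block $I$, apply correlated sampling with fresh randomness to the nodes $v\in U$ with $I_v=I$. Choose an interval $J_v$, distributed as the interval of $y$ under $\mu_v(\,\cdot\mid x\in I)$.
>
> **Step 3.** Draw one uniform $t\in(0,1)$. Let $x(v)$ be the $t$-quantile of $x$ under $\mu_v(\,\cdot\mid x\in I_v)$; if $D=1$, this means the only element of $I_v$. For $v\in U$, let $y(v)$ be the $(1-t)$-quantile of $y$ under $\mu_v(\,\cdot\mid x\in I_v,\ y\in J_v^+)$.

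### The analysis

We need to control the effect of conditioning on a coupling.

**Lemma 3.** *Let $\mathcal E,\mathcal E'$ be events of positive probability. Suppose that $Z$ on $\mathcal E$ and $Z'$ on $\mathcal E'$ take values in a metric space of diameter at most $\Lambda$. Let $T$ be the least expected distance in a coupling of the laws of $Z\mid\mathcal E$ and $Z'\mid\mathcal E'$. Then*

$$\Pr[\mathcal E]\,T\le\mathbb E[\mathrm{dist}(Z,Z');\ \mathcal E\cap\mathcal E']+\Lambda\Pr[\mathcal E\triangle\mathcal E'].$$

*Proof.* Let $p=\max\{\Pr[\mathcal E],\Pr[\mathcal E']\}$. Restrict the law of $(Z,Z')$ to $\mathcal E\cap\mathcal E'$, and divide it by $p$. Its marginals are dominated by the two conditional laws, so it extends to a coupling of them. The added mass is at most $\Pr[\mathcal E\triangle\mathcal E']/p$, and it pays at most $\Lambda$ per unit. This bounds $pT$ by the right-hand side. □

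**Separation cost.** Fix an edge $e=uv$. Draw $(X,Y)$ and $(X',Y')$ from its coupling, omitting $Y,Y'$ if $e$ is not inside $U$. For fixed partitions, let $\beta$ be the probability that $X,X'$ lie in different blocks or $Y,Y'$ lie in different intervals. Since $D\le M$, averaging over the offsets gives

$$\mathbb E\,\beta\le\ell_e/D. \tag{3}$$

We bound the cost of $e$, per unit of weight, in three parts.

*Different blocks or intervals.* We have $\Pr[I_u\ne I_v]\le2\beta$. If $e$ is inside $U$, apply Lemma 3 to the intervals containing $Y$ and $Y'$, with the 0/1 metric and the events $X\in I$ and $X'\in I$. Here $T$ is the total variation distance, and the right-hand sides sum over $I$ to at most $2\beta$. Hence $\Pr[I_u=I_v,\ J_u\ne J_v]\le4\beta$. These two events together contribute at most $6(r+1)M\beta$.

*The cost of $x$ in a common block.* This is zero if $D=1$. Otherwise, both ends choose $I$ with probability at most $\Pr[X\in I]$, and Step 3 then couples the two conditional laws optimally. Apply Lemma 3 to $X,X'$ and sum over $I$. Inside a block we have $|X-X'|=d(X,X')$, so the contribution is at most $\ell_e+2M\beta$.

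*The cost of $y$ in a common block and interval.* Let $\mathcal E_{IJ}$ be the event that $X\in I$ and $Y\in J^+$, and define $\mathcal E'_{IJ}$ similarly. Both ends choose $(I,J)$ with probability at most $\Pr[\mathcal E_{IJ}]$. By Lemma 3, the contribution is at most

$$\sum_{I,J}\mathbb E[\,|Y-Y'|;\ \mathcal E_{IJ}\cap\mathcal E'_{IJ}]+6M\sum_{I,J}\Pr[\mathcal E_{IJ}\triangle\mathcal E'_{IJ}].$$

An outcome lies in at most three of the intersections, and on them $|Y-Y'|\le6\,d(Y,Y')$. It lies in at most six of the symmetric differences, and in none if its blocks and intervals agree. The contribution is therefore at most $18\ell_e+36M\beta$.

Adding the three parts and using (3), the expected separation cost of $e$ is $O(rM/D)\,w_e\ell_e$.

**Assignment cost.** Fix the partitions. The vector $x(v)$ has exactly its distribution under $\mu_v$, so a node outside $U$ pays its fractional cost in expectation. For $v\in U$, completing the square gives

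$$A_v(x,y)=a\,\rho(x,y)^2+A^0(x),\qquad \rho(x,y)=y+\alpha\cdot x-c_0,$$

with $a>0$ and $A^0\ge0$. If $r=1$, then $\alpha$ is a weighted average of the coefficient ratios of the receivers, so $0<\alpha\le\gamma$. The expectation of $A^0$ is preserved, and it remains to bound that of $\rho^2$.

Condition on $I_v=I$. Let $\nu=\mu_v(\,\cdot\mid x\in I)$ and $\nu_J=\nu(\,\cdot\mid y\in J^+)$. Let $\tilde x$ be the $t$-quantile of $x$ under $\nu_{J_v}$. Given $J_v=J$, the pair $(\tilde x,y(v))$ has the marginals of $\nu_J$. If $D=1$, it has the law $\nu_J$. Otherwise it minimizes the expected product among all couplings of these marginals, and hence it minimizes $\mathbb E\rho^2$, because $\alpha>0$. In both cases,

$$\mathbb E\,\rho(\tilde x,y(v))^2\le\sum_J\nu(y\in J)\,\mathbb E_{\nu_J}\rho^2\le\sum_J\mathbb E_\nu[\rho^2;\ y\in J^+]=3\,\mathbb E_\nu\rho^2. \tag{4}$$

If $D=1$, then $\tilde x=x(v)$, and we are done. Otherwise $r=1$ and $\alpha(D-1)\le M$. The total variation distance between $\nu$ and $\nu_J$ is $\nu(y\notin J^+)$. Given $J_v=J$, optimality of the quantile coupling therefore gives

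$$\mathbb E(x(v)-\tilde x)^2\le(D-1)\,\mathbb E|x(v)-\tilde x|\le(D-1)^2\,\nu(y\notin J^+).$$

Let $(X_1,Y_1)$ and $(X_2,Y_2)$ be independent samples from $\nu$, and let $\rho_1,\rho_2$ be their values of $\rho$. If $Y_1\in J$ and $Y_2\notin J^+$, then $|Y_1-Y_2|>2M$. As $\alpha|X_1-X_2|\le M$, this implies $|\rho_1-\rho_2|>M$. Hence

$$\begin{aligned}\alpha^2\,\mathbb E(x(v)-\tilde x)^2&\le M^2\sum_J\nu(y\in J)\,\nu(y\notin J^+)\\&\le M^2\Pr[\,|\rho_1-\rho_2|>M\,]\le\mathbb E(\rho_1-\rho_2)^2\le2\,\mathbb E_\nu\rho^2.\end{aligned} \tag{5}$$

Since $\rho(x(v),y(v))=\rho(\tilde x,y(v))+\alpha(x(v)-\tilde x)$, inequalities (4) and (5) give $\mathbb E\,\rho(x(v),y(v))^2\le10\,\mathbb E_\nu\rho^2$. Averaging over $I$, the expected assignment cost is at most ten times the fractional one.

The rounding thus loses a factor $O(rM/D)$ in total. For $r=1$ we have $M/D\le\min\{\gamma,M\}$, and we may return the better of this labeling and the one given by (2). This proves our last theorem, which matches Theorems 1 and 2 up to constant factors.

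**Theorem 4.** *For every fixed non-integer speedup $R>1$, Parallel Imaging with arbitrary $G$, $U$ and nonnegative weights has a randomized polynomial time approximation algorithm. Its expected ratio is $O(\min\{\gamma,M,L/M\})$ if $R<2$ and the coefficient ratio is at most $\gamma$, and $O(RM)$ if $R>2$.* □
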